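# Sharp thresholds for identifying groups of correlated variables with Smoothed Ordered Weighted ℓ₁-norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed ordered weighted ℓ₁ (SOWL) norms were introduced by Sankaran, Bach and Bhattacharyya to group correlated predictors without equating their coefficients. Their main theorem merges two predictors with correlation $\rho$, under a non-degeneracy assumption on the solution, once the regularization parameter exceeds a multiple of $(1-\rho)^{1/4}$. We determine the exact worst-case threshold for every weight sequence and every group size, with no assumption on the solution. It has order $(1-\rho)^{1/2}$ and improves with the size of the group. For exchangeable groups in Gaussian designs, we reduce this threshold by a factor $\sqrt n$, up to a logarithm and an additive term linear in $1-\rho$. We then ask when SOWL returns exactly the true groups, with no splits, false merges or false selections. For $s$ groups of size $m$ with evenly spaced effects, the noiseless sample complexity is $s\min\{m,\,1+(1-\rho)s^2\}$, up to one logarithmic factor. The lower bound holds simultaneously for all weights and responses.

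## 1 Introduction

When many predictors measure nearly the same quantity, a sparse model is easier to interpret if it selects them together. For $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$, $\lambda>0$ and weights $c_1\ge\dots\ge c_d>0$, SOWL regression [1] solves

$$\min_{w\in\mathbb R^d,\ \eta\in\mathbb R^d_+}\ \frac1{2n}\|y-Xw\|^2+\frac\lambda2\sum_{i=1}^d\Big(\frac{w_i^2}{\eta_i}+c_i\eta_{(i)}\Big).\tag{1}$$

Half the minimum over $\eta$ of the sum is the SOWL norm $\Omega(w)$. The groups reported by a solution $(\hat w,\hat\eta)$ are the level sets of $\hat\eta$.

The main guarantee for this method is [1, Theorem 5.1]. Suppose that the columns have unit norm, that $C=\min_k(c_k-c_{k+1})>0$, and that $\rho_{ij}=x_i^\top x_j>0$. If $\hat\eta_i$ and $\hat\eta_j$ are positive and differ from all other entries of $\hat\eta$, the theorem gives $\hat\eta_i=\hat\eta_j$ whenever

$$\lambda>\frac{\|y\|}{\sqrt C}\,(4-4\rho_{ij}^2)^{1/4}.\tag{2}$$

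This bound treats one pair at a time, and the gap $C$ is at most $c_1/(d-1)$. It also leaves open whether unrelated groups stay apart. Our contributions are as follows.

1. We replace (2) by the exact worst-case threshold for groups of any size $m$ (Theorem 4.1). This removes the assumptions on $\hat\eta$, raises the exponent of $1-\rho$ from $1/4$ to $1/2$, and replaces $C$ by a gap that grows with $m$ (Corollary 4.2).
2. We prove a decoupling lemma for symmetric convex penalties (Lemma 5.1). It gives a grouping threshold for Gaussian designs in all dimensions, which is far below the worst-case one for exchangeable groups (Theorem 5.2). Its leading constants cannot be lowered (Proposition 5.3).
3. We show that SOWL recovers the whole partition, even when there are fewer samples than variables in a single group (Theorem 6.2).
4. We prove a lower bound for all choices of weights (Theorem 6.3). Together, the two bounds determine the sample complexity up to a factor $\log d$ (Corollary 6.4).

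**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, $1_A$ for the indicator vector of $A$, and $\eta_{(i)}$ for the $i$-th largest entry of $\eta$. The columns of $X$ are $x_i$, and a set used as a subscript selects entries or columns. In (1), $0/0=0$ and $x/0=\infty$ for $x>0$. Put
$$f(k)=c_1+\dots+c_k,\qquad \bar c(k,l)=\frac{f(l)-f(k)}{l-k}.$$
A solution *splits* a set $G$ if $\hat\eta$ is not constant on $G$. The set is *fused* if no solution splits it. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 2 Related Work: OSCAR, OWL, SLOPE and SOWL

Bondell and Reich [2] proved a pairwise grouping theorem for OSCAR. Figueiredo and Nowak [3] extended it to every ordered weighted ℓ₁ (OWL) norm and removed its non-degeneracy assumption. Their condition compares $\|y\|\sqrt{2-2\rho}$ with the smallest consecutive weight gap. For $m=2$, the first bound of Corollary 4.2 is its analogue for SOWL. They also obtained estimation bounds from $O(s\log d)$ samples when $s$ groups of identical columns are active. Oswal and Nowak [4] applied OWL grouping to subspace clustering.

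SOWL is an ℓ₂ relaxation of a submodular function in the sense of Obozinski and Bach [5], and the dual ball used below is theirs. The consistency results in [5] and [1, Theorem 5.3] concern estimation and support recovery. Theorem 6.2 recovers the partition as well, and allows the active columns to be linearly dependent.

**Other approaches.** Blockwise optimality conditions are known for OSCAR [6] and SLOPE [7]. Bogdan et al. [7] characterize pattern recovery by SLOPE and prove consistency for diverging signals or fixed dimension. Hejný et al. [8] treat more general penalties in fixed dimension. A gain from cluster size is familiar in sum-of-norms clustering [9]. Our recovery proof follows the primal-dual witness method of Wainwright [10]. Lemma 5.1 is in the spirit of leave-one-out arguments, but involves no approximation. Bühlmann et al. [11] cluster the columns before fitting, and our lower bound does not apply to such two-stage methods.

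## 3 Grouping and tight sets: A dual perspective

Define
$$B=\{u\in\mathbb R^d:\|u_A\|^2\le f(|A|)\text{ for all }A\},\qquad \mathcal K=\{v\in\mathbb R^n:X^\top v\in n\lambda B\}.$$
A set $A$ is *tight* for $u\in B$ if $\|u_A\|^2=f(|A|)$. Let $r$ be the Euclidean projection of $y$ onto $\mathcal K$, and put $u=X^\top r/(n\lambda)$. We use the following form of the duality in [5].

**Proposition 3.1. (Optimality conditions)** *Problem (1) has solutions. They are exactly the pairs with $\eta\ge0$ such that*

1. *$Xw=y-r$;*
2. *$w=\eta\circ u$;*
3. *$\{i:\eta_i>t\}$ is tight for every $t\ge0$.*

*If some pair satisfies these conditions with $v\in\mathcal K$ and $X^\top v/(n\lambda)$ in place of $r$ and $u$, then $v=r$.*

*Proof.* See Appendix A. □

**Definition 3.2.** *Fix $2\le m\le d$. A cut is a pair of integers $(k,p)$ with $1\le p\le m-1$ and $p\le k\le d-q$, where $q=m-p$. To each cut associate*
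$$a=\sqrt{\bar c(k-p,k)},\qquad b=\sqrt{\bar c(k,k+q)}.$$
*The group gap $\Delta_m$ is the minimum of $a-b$ over all cuts.*

**Proposition 3.3.** *Let $|G|=m$.*

1. *If a solution splits $G$, there is a tight set $S$ such that $(|S|,|S\cap G|)$ is a cut. For this cut, $\max_G|u_i|\ge a$ and $\min_G|u_i|\le b$.*
2. *Every cut satisfies $a^2-b^2\ge mC/2$. If $\sqrt{c_l}-\sqrt{c_{l+1}}\ge\alpha\ge 0$ for all $l$, then $\Delta_m\ge m\alpha/4$.*

*Proof.* See Appendix A. □

In particular, $G$ is fused whenever the numbers $|u_i|$, $i\in G$, have range less than $\Delta_m$.

## 4 Grouping with SOWL for Fixed Design

In this section the columns have unit norm, $y\neq0$, and $T=\|y\|/(n\lambda)$. Call a cut *admissible* if $f(k)<kT^2$. For such a cut, define $a_T>0$ by
$$a_T^2=\frac{f(k)-\min\{f(k-p),\,(k-p)T^2\}}{p}.$$
Both terms in the minimum are at least $(k-p)f(k)/k$. Hence $b\le a\le a_T\le\sqrt{f(k)/k}<T$. Define the *critical angle*
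$$\Phi_m(T)=\min_{\text{admissible cuts}}\Big(\arcsin\frac{a_T}T-\arcsin\frac bT\Big),$$
with value $\infty$ if no cut is admissible.

**Theorem 4.1. (Exact threshold)** *Fix the weights, $n\ge2$, $\lambda>0$, $T>0$ and a set $G$ of size $m$.*

1. *If $\arccos|\rho_{ij}|<\Phi_m(T)$ for all $i,j\in G$, then $G$ is fused.*
2. *Let $\Phi_m(T)<\varphi\le\pi/2$. There are a design with unit columns and a response of norm $n\lambda T$ such that $\rho_{ij}\ge\cos\varphi$ for all $i,j\in G$ and every solution splits $G$.*

*Proof.* See Appendix B. □

**Corollary 4.2.** *Let $\rho=\min_{i,j\in G}|\rho_{ij}|$. Then $G$ is fused whenever*
$$n\lambda>\|y\|\,\min\Big\{\frac{\sqrt{2-2\rho}}{\Delta_m},\ \frac{(1-\rho^2)^{1/4}}{\sqrt{mC/2}}\Big\},\tag{3}$$
*where a fraction with zero denominator is read as $\infty$. If $\Delta_m>0$, the first bound is asymptotically exact as $\rho\to1$, including its constant.*

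*Proof.* See Appendix B. □

**Remarks**

1. For $m=2$, the second bound in (3) already implies [1, Theorem 5.1], without its assumptions on $\hat\eta$. It is smaller than (2) by a factor $\sqrt2$, besides a factor $n$ that comes from the normalization of the loss. The first bound gains a further factor that is unbounded as $\rho\to1$.
2. Take $\sqrt{c_k}=2-k/d$. At a fixed $T>2$, a guarantee for pairs needs $1-\rho$ of order $d^{-2}$. A group of size $m$ is fused as soon as $1-\rho<m^2/(32d^2T^2)$.

## 5 Grouping with SOWL for Random Design

The examples behind Theorem 4.1 align the residual with the difference of two columns. The next lemma shows that a symmetric penalty does not create such an alignment.

Fix $i\ne j$ and put $e=x_i-x_j$. Let $X^\circ$ be the matrix $X$ with columns $i$ and $j$ both replaced by their mean.

**Lemma 5.1. (Decoupling)** *Let $E\subset\mathbb R^d$ be closed and convex, contain $0$, and be invariant under swapping coordinates $i$ and $j$. Let $r$ be the projection of $y$ onto $\{v:X^\top v\in E\}$, and let $\psi$ be a seminorm on $\mathbb R^n$. There is a vector $r^\circ$, determined by $(X^\circ,y,E,\psi)$ alone, such that*
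$$|e^\top r|>\psi(r)\quad\Longrightarrow\quad|e^\top r^\circ|>\psi(r^\circ).$$

*Proof.* See Appendix C. □

For example, let $e\sim\mathcal N(0,I_n)$ be independent of $(X^\circ,y)$. Then $\mathbb P(|e^\top r|>z\|r\|)\le\mathbb P(|\mathcal N(0,1)|>z)$, although $r$ depends on $e$.

Now let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Let $y=Xw^*+\varepsilon$, with $\varepsilon$ independent of $X$ and otherwise arbitrary. For distinct $i,j\in G$, Gaussian regression gives
$$x_i-x_j=X^\circ h_{ij}+\xi,$$
with $h_{ij}$ deterministic and $\xi$ independent of $X^\circ$. Put
$$\rho=\min_{i,j\in G}\Sigma_{ij},\qquad \omega=\max_{i\ne j\in G}\Omega(h_{ij}),\qquad \kappa=\max_{i,j\in G}|w_i^*-w_j^*|,\qquad\hat\sigma=\frac{\|r\|}{\sqrt n}\le\frac{\|y\|}{\sqrt n}.$$
Call $G$ *exchangeable* if $\Sigma$ is invariant under permutations of $G$. In that case we take $h_{ij}=0$, so that $\omega=0$.

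**Theorem 5.2.** *Let $|G|=m$. For all $n,d,\lambda$ and $z>0$, with probability at least $1-2m^2e^{-z^2/2}$,*
$$\max_{i,j\in G}|u_i-u_j|\le\omega+\frac1\lambda\Big[z\hat\sigma\sqrt{\frac{2(1-\rho)}n}+\Big(1+\frac{2z}{\sqrt n}\Big)^2(1-\rho)\kappa\Big].\tag{4}$$
*On this event, $G$ is fused if*
$$\lambda(\Delta_m-\omega)>z\hat\sigma\sqrt{\frac{2(1-\rho)}n}+\Big(1+\frac{2z}{\sqrt n}\Big)^2(1-\rho)\kappa.\tag{5}$$

*Proof.* See Appendix C. □

**Proposition 5.3.** *Fix weights with $\Delta_m>0$ and $\rho\in[0,1)$. Even for exchangeable groups, the fusion statement of Theorem 5.2 becomes false if the second term on the right of (5) is multiplied by a constant $\vartheta\in(0,1)$. For $m=2$, the same holds for the first term.*

*Proof.* See Appendix C. □

**Discussion.**

1. For columns of norm $\sqrt n$, the first condition in (3) reads $\lambda\Delta_m>\sqrt{2(1-\rho)}\,\|y\|/\sqrt n$. The first term in (5) is at most $z/\sqrt n$ times this right side. The second term is linear in $1-\rho$ and does not involve the noise or the other coefficients.
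2. No sparsity or eigenvalue condition is used.
3. For exchangeable $G$, the proof of (4) needs only that $B$ is closed and convex, contains $0$, and is invariant under permutations of $G$. The next section uses this freedom.

## 6 Exact identification of the groups

Let $G_1,\dots,G_s$ be disjoint sets of size $m$ with union $J$, where $s,m\ge2$.

**Definition 6.1.** *SOWL identifies the groups if, for every solution of (1), $\hat\eta$ vanishes outside $J$, is constant on each $G_g$, and takes $s$ distinct positive values on $J$.*

We keep the Gaussian design of Section 5. Variables in the same group have correlation $\rho\in[1/2,1)$, and different groups are independent. The columns outside $J$ are independent of $X_J$ and may be arbitrarily correlated with one another.

### 6.1 Sufficient sample size

Let $w^*$ vanish outside $J$, and let $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. Write $\beta_g^*=\sum_{i\in G_g}w_i^*$ and $\beta^*_{s+1}=0$. Assume that
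$$|\beta_g^*|-|\beta_{g+1}^*|\ge\gamma>0\quad(1\le g\le s),\qquad|\beta_1^*|\le H\gamma.$$
In particular $H\ge s$. Let $\kappa$ be the largest difference between two coefficients of the same group, and put
$$\tau^2=\sigma^2+(1-\rho)\sum_g\sum_{i\in G_g}(w_i^*-\beta_g^*/m)^2.$$
We use the weights
$$\sqrt{c_k}=1+\frac{\max\{sm-k,0\}}{8mH}.\tag{6}$$

**Theorem 6.2.** *There is an absolute constant $K$ with the following property. Let $\delta\in(0,1/2)$ and $L=\log(d/\delta)$. With weights (6), SOWL identifies the groups with probability at least $1-\delta$ in each of these cases.*

1. *$\lambda=\gamma/100$, $\ (1-\rho)\kappa\le\gamma/(KH)$, and*
$$n\ge K\Big(s+\frac{\tau^2}{\gamma^2}\Big)\big(1+(1-\rho)H^2\big)L.$$
2. *$\tau=0$, $\ n\ge Ks(m+L)$, and $\lambda$ is sufficiently small.*

*Proof.* See Appendix D. □

### 6.2 Necessary sample size

**Theorem 6.3.** *If $n<s$, SOWL never identifies the groups. Moreover, there is an absolute constant $k_0>0$ such that if*
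$$n\le k_0\min\{sm,\ (1-\rho)s^3\},$$
*then with probability at least $1-3e^{-s/2}$ over $X$, there is no choice of $y$, $\lambda$ and $c$ for which SOWL identifies the groups.*

*Proof.* See Appendix E. □

**Corollary 6.4.** *Let $s\ge4$ and $\sigma=0$. Let $w^*$ be constant on each group, with $|\beta_g^*|=(s-g+1)\gamma$. Let $n^*$ be the least sample size at which some $(c,\lambda)$ identifies the groups with probability at least $2/3$. Then*
$$s\min\{m,1+(1-\rho)s^2\}\ \lesssim\ n^*\ \lesssim\ s\min\{m,1+(1-\rho)s^2\}\log d.$$

*Proof.* For the upper bound, use the better of the two cases of Theorem 6.2, with $H=s$, $\tau=\kappa=0$ and $\delta=1/3$. Since $3e^{-2}<2/3$, Theorem 6.3 gives $n^*\gtrsim s+\min\{sm,(1-\rho)s^3\}$, which implies the lower bound. □

**Discussion.**

1. When $1-\rho\lesssim s^{-2}$, exact identification takes $O(s\log d)$ samples. This is the number used in [3] for estimation with identical columns. For fixed $\rho$ and large groups, the cost is cubic in $s$.
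2. Case 1 of Theorem 6.2 allows the unequal coefficients for which SOWL was designed. Suppose $m\ge4K(1-\rho)H^2$ and $|w_i^*|\le2H\gamma/m$ for all $i$. Then the condition on $\kappa$ holds and $\tau^2\le\sigma^2+s\gamma^2$, however the coefficients vary within the groups.

## 7 Conclusions

We found the exact worst-case grouping threshold of SOWL, a much smaller threshold for exchangeable Gaussian groups, and the sample complexity of identifying the whole partition up to a factor $\log d$. That factor remains open. The tuning in Theorem 6.2 uses $s$, $m$, $\gamma$ and $H$, so a data-driven choice is a natural next step.

# Supplementary Material

We use the bound $\mathbb P(|\mathcal N(0,1)|>z)\le e^{-z^2/2}$, and two facts about a $k\times N$ standard Gaussian matrix $W$ with $k\le N$.

**(G1)** Each of the inequalities $\|W\|\le\sqrt N+\sqrt k+z$ and $\sigma_{\min}(W)\ge\sqrt N-\sqrt k-z$ fails with probability at most $e^{-z^2/2}$ [12, Theorem II.13].

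**(G2)** For $k\ge2$ and $x>0$, by [13] (see [14, Proposition A.3]),
$$\mathbb P(\sigma_{\min}(W)\le x)\le\Big(\frac{ex\sqrt N}{N-k+1}\Big)^{N-k+1}.$$

## A Proofs for Section 3

**Proof of Proposition 3.1.** Put $\Gamma(\eta)=\sum_ic_i\eta_{(i)}$. Take $v\in\mathcal K$ and $u'=X^\top v/(n\lambda)$. For all $w$ and $\eta\ge0$,
$$\tfrac12\|y-Xw\|^2\ge v^\top(y-Xw)-\tfrac12\|v\|^2,\qquad\frac{w_i^2}{2\eta_i}\ge u_i'w_i-\tfrac12\eta_iu_i'^2,$$
$$\Gamma(\eta)=\int_0^\infty f(|\{\eta>t\}|)\,dt\ \ge\ \int_0^\infty\|u'_{\{\eta>t\}}\|^2dt=\sum_i\eta_iu_i'^2.$$
The equality cases are conditions 1, 2 and 3, respectively. Adding the inequalities shows that the objective is at least $(v^\top y-\frac12\|v\|^2)/n$. This expression has the unique maximizer $r$ on $\mathcal K$. All claims therefore follow once some pair attains equality with $v=r$.

The constraints $\|X_A^\top v\|^2\le(n\lambda)^2f(|A|)$, $A\neq\emptyset$, hold strictly at $v=0$. The KKT conditions for the projection thus give $y-r=\sum_A\mu_AX_Au_A$, with $\mu_A\ge0$ supported on tight sets. Put $\eta=\sum_A\mu_A1_A$ and $w=\eta\circ u$. Conditions 1 and 2 hold. By the rearrangement inequality, $\Gamma$ is a maximum of linear functions. Hence
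$$\Gamma(\eta)\le\sum_A\mu_Af(|A|)=\sum_i\eta_iu_i^2,$$
so the third inequality is also an equality. □

The second and third inequalities also show that
$$w^\top u'\le\Omega(w)\qquad\text{for all }w\in\mathbb R^d,\ u'\in B.\tag{7}$$

**Proof of Proposition 3.3.** Let $S=\{i:\hat\eta_i>\min_G\hat\eta\}$. This set is tight, and $(k,p)=(|S|,|S\cap G|)$ is a cut. The constraints for $S\setminus G$ and $S\cup G$ give
$$\|u_{S\cap G}\|^2\ge f(k)-f(k-p)=pa^2,\qquad\|u_{G\setminus S}\|^2\le f(k+q)-f(k)=qb^2.$$
This proves part 1.

For part 2, the mean indices of the blocks $(k-p,k]$ and $(k,k+q]$ differ by $m/2$, so $a^2-b^2\ge mC/2$. Next put $x=\sqrt{c_k}$. Since $\sqrt{c_{k-l}}\ge x+\alpha l$, we have $a\ge x+\alpha(p-1)/2$. Since $c_{k+l}\le x(x-\alpha l)$, we have
$$b\le\sqrt{x\big(x-\alpha(q+1)/2\big)}\le x-\alpha(q+1)/4.$$
Thus $a-b\ge\alpha(m+p-1)/4\ge m\alpha/4$. □

The counterexamples below use the following dual vectors.

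**Lemma A.1.** *Fix a cut $(k,p)$ and a set $S$ with $|S|=k$ and $|S\cap G|=p$. Let $a\le a'\le\sqrt{f(k)/k}$ and $0<b'<b$. Define $u$ to equal $a'$ on $S\cap G$, $b'$ on $G\setminus S$, $\sqrt{(f(k)-pa'^2)/(k-p)}$ on $S\setminus G$, and $0$ elsewhere. Then $u\in B$, the set $S$ is tight, and every tight set lies in $S$.*

*Proof.* The set $P=\{v:\sum_{i\in A}v_i\le f(|A|)\text{ for all }A\}$ is convex and contains all permutations of $c$. Assign the weights, in decreasing order, to $S\setminus G$, then $S\cap G$, then $G\setminus S$, then the remaining indices. Average them over $G\setminus S$. Next average either over $S\setminus G$ and $S\cap G$ separately, or over all of $S$.

Both resulting vectors lie in $P$. Their values on $S\cap G$ are $a^2$ and $f(k)/k$. A suitable convex combination therefore equals $u\circ u$ on $S$ and strictly exceeds it at every other index. The claims follow. □

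## B Proofs for Section 4

**Proof of Theorem 4.1.** *Part 1.* Suppose that a solution splits $G$, and take $S$ and $(k,p)$ from Proposition 3.3. Put $\theta=r/(n\lambda)$ and $t=\|\theta\|>0$. Since $r^\top X\hat w=n\lambda\Gamma(\hat\eta)>0$, we have $\|y\|=\|r+X\hat w\|>\|r\|$, that is, $t<T$.

Every $|u_l|$ is at most $t$. Hence $f(k)\le kt^2<kT^2$, so the cut is admissible. Also
$$\|u_{S\setminus G}\|^2\le\min\{f(k-p),(k-p)T^2\}.$$
So there are $i,j\in G$ with $|u_i|\ge a_T$ and $|u_j|\le b$.

The lines spanned by $x_l$ and $\theta$ make the angle $\arccos(|u_l|/t)$. The triangle inequality for angles between lines gives
$$\arccos|\rho_{ij}|\ \ge\ \int_b^{a_T}\frac{dx}{\sqrt{t^2-x^2}}\ \ge\ \int_b^{a_T}\frac{dx}{\sqrt{T^2-x^2}}\ \ge\ \Phi_m(T).$$
This contradicts the hypothesis.

*Part 2.* Take a minimizing cut. By continuity, choose $t<T$ and $b'\in(0,b)$ such that $f(k)<kt^2$ and
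$$\arcsin(a_t/t)-\arcsin(b'/t)<\varphi.$$
Let $S$ and $u$ be as in Lemma A.1, with $a'=a_t$. All entries of $u$ lie in $[0,t]$. In the first two coordinates of $\mathbb R^n$, set
$$\theta=(t,0),\qquad x_l=\Big(\frac{u_l}t,\ \pm\sqrt{1-\frac{u_l^2}{t^2}}\Big),$$
with sign $+$ on $G$ and $-$ elsewhere. Then $X^\top\theta=u$, and all angles within $G$ are less than $\varphi$.

Put $y=n\lambda\theta+\mu X_Su_S$. Since $t<T$ and $\theta^\top X_Su_S=f(k)>0$, we can choose $\mu>0$ with $\|y\|=n\lambda T$. Proposition 3.1, applied to $\eta=\mu1_S$, shows that $r=n\lambda\theta$.

In any solution, the support of $\hat\eta$ is tight, so $\hat\eta$ vanishes outside $S$. The columns in $S\cap G$ all equal a vector $x^+$ with two positive coordinates. Those in $S\setminus G$, if any, all equal a vector with positive first and nonpositive second coordinate, which is linearly independent of $x^+$. Thus $X\hat w=\mu X_Su_S$ forces $\hat w_{S\cap G}\neq0$. So $\hat\eta$ is positive somewhere on $S\cap G$ and zero on $G\setminus S$. □

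**Proof of Corollary 4.2.** Since $\|r\|\le\|y\|$, all $i,j\in G$ satisfy
$$|u_i|-|u_j|\le T\min_\pm\|x_i\pm x_j\|\le T\sqrt{2-2\rho},$$
$$u_i^2-u_j^2\le T^2\|x_ix_i^\top-x_jx_j^\top\|=T^2\sqrt{1-\rho_{ij}^2}.$$
Under (3), one of these bounds is incompatible with a split, by Proposition 3.3.

For $T^2>c_1$, every cut is admissible and $a_T=a$. Hence $\Phi_m(T)\le\Delta_m/\sqrt{T^2-c_1}$. Fix $\epsilon>0$ and take $T=(1+\epsilon)\Delta_m/\sqrt{2-2\rho}$. Then $\Phi_m(T)<\arccos\rho$ for $\rho$ close to $1$, and Theorem 4.1 gives an instance in which $G$ is split. □

## C Proofs for Section 5

**Proof of Lemma 5.1.** Put $\pi=(1_{\{i\}}-1_{\{j\}})/2$, so that $X^\top v=X^{\circ\top}v+(e^\top v)\pi$. The set
$$\mathcal C=\{(v,x):X^{\circ\top}v+x\pi\in E\}$$
is closed, convex and invariant under $x\mapsto-x$. Consequently,
$$(v,x)\in\mathcal C\ \text{ and }\ |x'|\le|x|\quad\Longrightarrow\quad(v,x')\in\mathcal C.\tag{8}$$
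Let $\mathcal K^\circ=\{v:(v,\psi(v))\in\mathcal C\}$. This set is closed and contains $0$. It is convex by (8) and the convexity of $\psi$. Define $r^\circ$ as the projection of $y$ onto $\mathcal K^\circ$.

Suppose that $|e^\top r|>\psi(r)$ and $|e^\top r^\circ|\le\psi(r^\circ)$. By (8), the first inequality gives $r\in\mathcal K^\circ$, so $\|y-r^\circ\|\le\|y-r\|$. The second gives $X^\top r^\circ\in E$. Uniqueness of the projection defining $r$ now forces $r^\circ=r$, and the two inequalities contradict each other. □

In our applications, $r^\circ$ is a semialgebraic function of the data, and so is measurable.

**Proof of Theorem 5.2.** Fix distinct $i,j\in G$. Put $t=(w_i^*-w_j^*)/2$ and $\nu=\sqrt{2(1-\rho)}$. Each of the vectors $e$ and $\xi$ has i.i.d. centered Gaussian entries of variance at most $\nu^2$. Since $Xw^*=X^\circ w^*+te$, the vector $y_0=y-t\xi$ is a function of $(X^\circ,\varepsilon)$. Hence $\xi$ is independent of $(X^\circ,y_0)$.

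Let $r_0$ be the projection of $y_0$ onto $\mathcal K$. Apply Lemma 5.1 to $y_0$, with $E=n\lambda B$ and
$$\psi(v)=|h_{ij}^\top X^{\circ\top}v|+\nu z\|v\|.$$
If $|e^\top r_0|>\psi(r_0)$, then $|\xi^\top r^\circ|>\nu z\|r^\circ\|$. As $r^\circ$ is independent of $\xi$, this has probability at most $\exp(-z^2/2)$. Together with (G1), we obtain, outside an event of probability at most $3\exp(-z^2/2)$,
$$|e^\top r_0|\le\psi(r_0),\qquad\|e\|,\|\xi\|\le\nu(\sqrt n+z).$$

The vector $X^{\circ\top}r_0$ is the mean of $X^\top r_0$ and its swap, so it lies in $n\lambda B$. By (7), the first term of $\psi(r_0)$ is at most $n\lambda\omega$. Projections are nonexpansive, so $\|r-r_0\|\le|t|\|\xi\|$. Therefore
$$|e^\top r|\le n\lambda\omega+\nu z\|r\|+(\nu z+\|e\|)|t|\|\xi\|\le n\lambda\omega+\nu z\|r\|+\tfrac12\nu^2(\sqrt n+2z)^2\kappa.$$
Dividing by $n\lambda$ and taking a union bound over pairs proves (4). The fusion statement follows from Proposition 3.3. □

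**Proof of Proposition 5.3.** Let $\Sigma$ be the identity except for correlation $\rho$ within $G$. Take a cut attaining $\Delta_m$, and let $S$ and $u^\dagger$ be given by Lemma A.1 with $a'=a$. For $t>0$, put
$$w^\dagger=t1_S\circ u^\dagger+\Sigma^{-1}u^\dagger.$$
The range of $w^\dagger$ on $G$ is $\Delta'/(1-\rho)$, where $\Delta'=a-b'+(1-\rho)ta$. Choose $b'$ and $t$ so that $\Delta'<\Delta_m/\vartheta$.

Suppose that $\hat\Sigma=X^\top X/n$ is invertible, and let $w_{LS}$ be the least squares estimate. Then $\hat w/\lambda$ minimizes the strongly convex function
$$\tfrac12(w-w_{LS}/\lambda)^\top\hat\Sigma(w-w_{LS}/\lambda)+\Omega(w).$$
So $\hat w/\lambda$ and $u=\hat\Sigma(w_{LS}-\hat w)/\lambda$ are continuous in $(\hat\Sigma,w_{LS}/\lambda)$. At $(\Sigma,w^\dagger)$ they equal $t1_S\circ u^\dagger$ and $u^\dagger$, by Proposition 3.1. Since $u^\dagger$ has no zero on $G$ and $\hat\eta_i=\hat w_i/u_i$ there, $G$ is split throughout a neighborhood of $(\Sigma,w^\dagger)$.

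For the second term, take $w^*=w^\dagger$, $\lambda=1$, $\varepsilon=0$ and a large fixed $z$. As $n\to\infty$, with probability tending to one the modified condition holds and $G$ is split.

For the first term, let $m=2$, and let $\bar w$ be $w^\dagger$ with its two entries in $G$ averaged. Take $\lambda=n^{-1/2}$, $w^*=\lambda\bar w$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, so that $\kappa=0$. As $n\to\infty$, we have $(\hat\Sigma,\hat\sigma)\to(\Sigma,\sigma)$ in probability and $w_{LS}/\lambda\to\mathcal N(\bar w,\sigma^2\Sigma^{-1})$ in law. Moreover,
$$(w^\dagger-\bar w)^\top\Sigma(w^\dagger-\bar w)=\frac{\Delta'^2}{2(1-\rho)}.$$
Integrating the Gaussian density near $w^\dagger$ gives
$$\liminf_{n\to\infty}\mathbb P(G\text{ is split})\ge\exp\Big(-\frac{(1+o(1))\Delta'^2}{4(1-\rho)\sigma^2}\Big)\qquad(\sigma\to0).$$
Choose $\Delta''\in(\Delta',\Delta_2/\vartheta)$ and $z=\Delta''/(\sigma\sqrt{2(1-\rho)})$. The modified condition then holds with probability tending to one. It would bound the left side by $8\exp(-\Delta''^2/(4(1-\rho)\sigma^2))$, which is a contradiction for small $\sigma$. □

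## D Proof of Theorem 6.2

Put $\bar c_g=\bar c((g-1)m,gm)$. By (6),
$$1\le\sqrt{\bar c_g}\le\tfrac98,\qquad\sqrt{\bar c_g}-\sqrt{\bar c_{g+1}}\le\frac1{4H}.\tag{9}$$
Let $B'=\{u:\|u_{G_g}\|^2\le m\bar c_g\text{ for all }g\}$. In this appendix, $r$, $u$ and $\hat\sigma$ are defined with $B'$ in place of $B$. Thus $r$ depends only on $(X_J,y)$.

For $t\in\mathbb R^s_+$, define $w$ by $w_{G_g}=(t_g/m)u_{G_g}$ and $w_{J^c}=0$. Call $t$ a *multiplier* if $Xw=y-r$ and if $\|u_{G_g}\|^2=m\bar c_g$ whenever $t_g>0$. Multipliers exist by the KKT conditions. Put
$$\zeta=\max_g\max_{i,j\in G_g}|u_i-u_j|.$$

**Step 1: a certificate.** We claim that SOWL identifies the groups if

- (i) $\zeta<1/(32H)$;
- (ii) $|u_l|<1$ for all $l\notin J$;
- (iii) every multiplier satisfies $t_1>\dots>t_s>0$.

By (iii), all constraints of $B'$ are equalities. Let $A\subset G_g$ have size $p$, with $0<p<m$. Suppose that $\|u_A\|^2$ were at least the sum of the first $p$ weights of block $g$. Then $\max_{G_g}|u_i|\ge a$ and $\min_{G_g}|u_i|\le b$ for the cut $((g-1)m+p,p)$. Part 2 of Proposition 3.3, applied to $c_1,\dots,c_{sm}$, gives $a-b\ge1/(32H)$, contrary to (i).

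Combine this with (ii), recalling that $c_k=1$ for $k>sm$. For every set $A$, the quantity $\|u_A\|^2$ is at most a sum of $|A|$ weights with distinct indices. The inequality is strict unless $A$ is a union of groups. Thus $u\in B$, and every tight set is a union of groups.

The sets $G_1\cup\dots\cup G_g$ are tight. Proposition 3.1, with $\eta=t_g/m$ on $G_g$ and $0$ elsewhere, shows that $r$ is also the residual of (1). It then shows that every solution has $\hat\eta$ constant on groups and zero outside $J$. The group values of $m\hat\eta$ form a multiplier, so (iii) proves the claim.

**Step 2: a good event.** Consider case 1. Put $\iota=K^{-1/2}$ and $D^2=\tau^2+s\gamma^2$. Implied constants do not depend on $K$, which is chosen last. The assumptions give
$$D\sqrt{L/n}\le\iota\gamma,\qquad D\sqrt{(1-\rho)L/n}\le\iota\gamma/H,\qquad(1-\rho)\kappa\le\iota\gamma/H.\tag{10}$$

Let $\bar X\in\mathbb R^{n\times s}$ have the group means $\bar x_g$ as columns, and let $\tilde X$ be $X_J$ with these means subtracted. The two matrices are independent. The entries of $\bar X$ are i.i.d. $\mathcal N(0,v)$, where $v=\rho+(1-\rho)/m\in[1/2,1]$. The matrix $\tilde X$ is distributed as $\sqrt{1-\rho}$ times a standard Gaussian matrix times an orthogonal projection. We have $y=\bar X\beta^*+\varepsilon'$, where
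$$\varepsilon'=\varepsilon+\tilde Xw_J^*\sim\mathcal N(0,\tau^2I_n)$$
is independent of $\bar X$.

Put $Q=\bar X^\top\bar X/n$ and $b_g^*=\operatorname{sign}(\beta_g^*)\sqrt{\bar c_g}$. Take $z$ to be a large absolute multiple of $\sqrt L$ in all tail bounds. With probability at least $1-\delta$, the following hold.

- (E1) $\frac14I\preceq Q\preceq4I$ and $\|\varepsilon'\|\le2\tau\sqrt n$.
- (E2) $\|\bar X^\top\tilde X\|\lesssim\sqrt{(1-\rho)nsmL}$.
- (E3) $\|Q^{-1}\bar X^\top\varepsilon'/n\|_\infty\lesssim\tau\sqrt{L/n}$ and $\|Q^{-1}b^*\|_\infty\le5$.
- (E4) $\zeta\lesssim(\iota/H)(1+\hat\sigma/D)$, and $|u_l|\lesssim\iota\hat\sigma/D$ for $l\notin J$.

Here (E1) follows from (G1). So does (E2), after conditioning on $\bar X$ and using an orthonormal basis of its range. The first part of (E3) is a Gaussian tail bound conditional on $\bar X$. For the second part, block inversion gives
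$$(Q^{-1}b^*)_g=(Q^{-1})_{gg}\big(b_g^*-b_{-g}^{*\top}(\bar X_{-g}^\top\bar X_{-g})^{-1}\bar X_{-g}^\top\bar x_g\big).$$
Given $\bar X_{-g}$, the last term is a centered Gaussian, whose variance is $O(s/n)$ on (E1). Hence $|(Q^{-1}b^*)_g|\le4(9/8+O(\iota))\le5$.

The first part of (E4) follows from (10) and from (4) with $B'$ in place of $B$ and $\omega=0$. This is allowed because each group is exchangeable and $B'$ is invariant under permutations within groups. The second part holds because $x_l$ is independent of $r$.

**Step 3: the residual is small.** Work on this event, and fix any multiplier $t$. Let $\bar u_g$ be the mean of $u$ on $G_g$, so that $|\bar u_g|\le\sqrt{\bar c_g}$. The group sums of $w$ are $\beta_g=t_g\bar u_g$. Let $\tilde w$ be $w_J$ with its group means subtracted. Then $\|\tilde w\|\le\zeta\|t\|/\sqrt m$, and
$$r=\varepsilon'+\bar X(\beta^*-\beta)-\tilde X\tilde w.\tag{11}$$
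Multiplying by $\bar X^\top/n$ gives
$$Q(\beta-\beta^*)=\bar X^\top\varepsilon'/n-\chi-\lambda\bar u,\qquad\chi=\bar X^\top\tilde X\tilde w/n.\tag{12}$$
By (E2) and (10),
$$\|\chi\|\lesssim\frac{\iota\gamma\sqrt s}{HD}\,\zeta\|t\|.\tag{13}$$
By (12), (E1) and (E3), we have $\|\beta-\beta^*\|\lesssim D+\|\chi\|$. Next,
$$r^\top\tilde X\tilde w=n\lambda\sum_g\frac{t_g}m\sum_{i\in G_g}(u_i-\bar u_g)^2\ge0.$$
Taking the inner product of (11) with $r$ therefore gives
$$\hat\sigma\le2\tau+2\|\beta-\beta^*\|\lesssim D+\|\chi\|.\tag{14}$$

To bound $t$, note that
$$n\lambda\|t\|_1\le r^\top Xw=r^\top\varepsilon'-\|r\|^2+n\lambda\bar u^\top\beta^*\le n\tau^2+2n\lambda sH\gamma.$$
Hence $\|t\|\lesssim HD^2/\gamma$. Insert this and (E4) into (13). Since $H\ge s$, we get $\|\chi\|\lesssim\iota^2(D+\hat\sigma)$. For large $K$, (14) and (E4) now yield
$$\hat\sigma\lesssim D,\qquad\|\beta-\beta^*\|\lesssim D,\qquad\zeta\lesssim\iota/H,\qquad |u_l|\lesssim\iota\quad(l\notin J).$$
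This proves (i) and (ii).

**Step 4: the groups stay apart.** If $t_g>0$, then
$$\sqrt{\bar c_g}-\zeta\le|\bar u_g|\le\sqrt{\bar c_g}.$$
Thus $t_g\le2|\beta_g|$ for every $g$, which gives $\|t\|\lesssim\sqrt sH\gamma+D\lesssim HD$. Using (13) again, we obtain $\|\chi\|\lesssim\iota^2\gamma$.

Put $\alpha_g=|\bar u_g|$ if $t_g>0$, and $\alpha_g=\sqrt{\bar c_g}$ otherwise. Then $\bar u_g$ is a subgradient of $\alpha_g|\cdot|$ at $\beta_g$. Holding $\chi$ and $\alpha$ fixed, (12) says that $\beta$ is the unique minimizer of
$$x\mapsto\tfrac12(x-\beta^*)^\top Q(x-\beta^*)-(\bar X^\top\varepsilon'/n-\chi)^\top x+\lambda\sum_g\alpha_g|x_g|.$$
Consider
$$\beta^\circ=\beta^*+Q^{-1}\big(\bar X^\top\varepsilon'/n-\chi-\lambda\,\alpha\circ\operatorname{sign}\beta^*\big).$$
Since $\|\alpha\circ\operatorname{sign}\beta^*-b^*\|\le\sqrt s\,\zeta\lesssim\iota$, the bounds (E1) and (E3) give
$$\|\beta^\circ-\beta^*\|_\infty\le5\lambda+O(\iota)\gamma\le\gamma/10.$$
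So $\beta^\circ$ has the signs of $\beta^*$, and it therefore satisfies the optimality condition of this minimization. Hence $\beta=\beta^\circ$.

It follows that $t_g=|\beta_g|/\alpha_g>0$ for all $g$. For $g<s$, the separation of $\beta^*$, together with (9) and (i), gives
$$\frac{|\beta_g|}{|\beta_{g+1}|}\ge1+\frac{4}{5H},\qquad\frac{\alpha_g}{\alpha_{g+1}}\le\frac{1+1/(4H)}{1-1/(32H)}<1+\frac1{3H}.$$
This proves (iii) and completes case 1.

**Step 5: case 2.** Now $y=Xw^*$, and $w^*$ is constant on groups. By (G1), $\hat\Sigma=X_J^\top X_J/n\succeq\Sigma_{JJ}/4$ with probability at least $1-\delta/4$. On this event, every multiplier satisfies
$$w_J=w_J^*-\lambda\hat\Sigma^{-1}u_J,\qquad \frac r{n\lambda}=\frac1nX_J\hat\Sigma^{-1}u_J.$$
As $u_J$ is bounded, $w\to w^*$ when $\lambda\to0$. So eventually all $t_g$ are positive, and
$$t_g=\frac{\sqrt m\,\|w_{G_g}\|}{\sqrt{\bar c_g}}\longrightarrow\frac{|\beta_g^*|}{\sqrt{\bar c_g}}.$$
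These limits strictly decrease in $g$, by (9) and $|\beta_g^*|/|\beta_{g+1}^*|\ge1+1/H$. Also $u_J\to u^*$, where $u^*$ equals $b_g^*$ on $G_g$. Thus (i) and (iii) hold for small $\lambda$.

Finally, $r/(n\lambda)\to\theta^*=X_J\hat\Sigma^{-1}u^*/n$. Since $\Sigma_{JJ}u^*=mv\,u^*$,
$$\|\theta^*\|^2\le\frac4n\,u^{*\top}\Sigma_{JJ}^{-1}u^*\lesssim\frac sn.$$
The columns outside $J$ are independent of $\theta^*$. So, outside a further event of probability $\delta/4$, they all satisfy $|x_l^\top\theta^*|\lesssim\sqrt{sL/n}\le\iota$. For large $K$, this gives (ii) for small $\lambda$.

The certificate therefore holds for all sufficiently small $\lambda$ on an event of probability at least $1-\delta/2$. By Fatou's lemma, it holds with probability at least $1-\delta$ for each sufficiently small deterministic $\lambda$. □

## E Proof of Theorem 6.3

**The case $n<s$.** Suppose that a solution has the form in Definition 6.1, with group values $\eta_1,\dots,\eta_s$. The $s$ vectors $X_{G_g}u_{G_g}$ are linearly dependent. Choose a relation $\sum_g\mu_gX_{G_g}u_{G_g}=0$ with some $\mu_g<0$.

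Move the group values along $\eta_g+x\mu_g$, $x\ge0$, until two values first meet or one first vanishes. The fitted vector is unchanged, and no new superlevel set appears. By Proposition 3.1, the endpoint is again a solution. It does not have the required form, so the groups are not identified.

**A uniform event.** Now let $s\le n\le sm/16$. Let $V\in\mathbb R^{m\times(m-1)}$ have orthonormal columns orthogonal to the constant vector. Fix signs $\varsigma\in\{\pm1\}^J$ and a set $I$ of $\lceil s/4\rceil$ groups. Form the matrix
$$M=\big[X_{G_g}\operatorname{diag}(\varsigma_{G_g})V\big]_{g\in I},$$
which has $N=|I|(m-1)\ge sm/8$ columns.

Since $\Sigma_{JJ}\succeq(1-\rho)I_{sm}$, the rows of $M$ are i.i.d. Gaussian with covariance $\Lambda\succeq(1-\rho)I_N$. Write $M=W\Lambda^{1/2}$ with $W$ standard Gaussian. Define the absolute constant $\epsilon_0$ by $2e\epsilon_0=(4e)^{-16}$. Since $2\le n\le N/2$, (G2) gives
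$$\mathbb P\big(\sigma_{\min}(W)\le\epsilon_0\sqrt N\big)\le(2e\epsilon_0)^{N/2}\le(4e)^{-sm}.$$
There are at most $4^{sm}$ pairs $(\varsigma,I)$. So with probability at least $1-e^{-sm}$,
$$\|M^\top\theta\|^2\ge\epsilon_0^2(1-\rho)N\|\theta\|^2\qquad\text{for all }\theta,\varsigma,I.\tag{15}$$

Write $x_i=\sqrt\rho\,z_g+\sqrt{1-\rho}\,\xi_i$ for $i\in G_g$, with independent standard Gaussian vectors $z_g$ and $\xi_i$. By (G1), with probability at least $1-2e^{-s/2}$,
$$\|X_J\|\le\sqrt m(\sqrt n+2\sqrt s)+\sqrt n+\sqrt{sm}+\sqrt s\le6\sqrt{mn}.\tag{16}$$
Both events depend only on $X$, and they hold together with probability at least $1-3e^{-s/2}$.

**The ranges of the groups add up.** On these events, suppose that some $(y,\lambda,c)$ identifies the groups. Put $\theta=r/(n\lambda)$, and relabel the groups in decreasing order of $\hat\eta$. Each set $S_g=G_1\cup\dots\cup G_g$ is tight, so $\theta\ne0$. For $i\in S_g$ and $j\notin S_g$, the constraints for $S_g\setminus\{i\}$ and $S_g\cup\{j\}$ give
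$$u_i^2\ge c_{gm}\ge c_{gm+1}\ge u_j^2.$$
Let $R_g=\max_{G_g}|u_i|-\min_{G_g}|u_i|$. It follows that
$$\min_{G_g}|u_i|\ge\sum_{g'>g}R_{g'}.\tag{17}$$

Choose $\varsigma$ so that $\varsigma\circ u_J=|u_J|$. Subtracting the smallest entry of $|u_{G_g}|$ shows that
$$\big\|V^\top|u_{G_g}|\big\|^2\le(m-1)R_g^2.$$
By (15), every set $I$ therefore contains a group with
$$R_g\ge R:=\epsilon_0\sqrt{1-\rho}\,\|\theta\|.$$
Hence fewer than $s/4$ groups have $R_g<R$. By (17), $|u_i|\ge sR/4$ on the first $\lfloor s/2\rfloor\ge s/3$ groups. Together with (16), this gives
$$36\,mn\|\theta\|^2\ \ge\ \|u_J\|^2\ \ge\ \frac{sm}3\cdot\frac{s^2}{16}\,\epsilon_0^2(1-\rho)\|\theta\|^2.$$
Thus $n\ge\epsilon_0^2(1-\rho)s^3/1728$. The theorem follows with $k_0=\epsilon_0^2/2000$, which is less than $1/16$. □
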